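# Loss Efficient Selection of Logistic Models when Covariates Contain Normal Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In logistic regression with normal covariate errors, the prediction error of even a completely specified model cannot be estimated uniformly at a polynomial rate. We show that misspecified logistic models can nevertheless be selected efficiently. We construct a criterion whose expectation equals the loss, up to a common additive constant and an arbitrarily small *relative* error.

Suppose that the error covariances are known, that the error variance of every fitted log odds is at most $\tau^2$, and that the candidates satisfy an identifiability condition. For $S$ given candidates whose total losses are at least $m\log S$, the minimax relative excess loss is
$$\exp\{-(\pi/\tau+o(1))\sqrt{\log m}\}$$
as $m\to\infty$ with sample size $n\ge16m\log S$. Loss efficiency therefore requires only $m\to\infty$, as it does without measurement error.

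These results hold for Kullback–Leibler and squared loss and any fixed number of response categories. We also prove an oracle inequality for subset selection that allows more covariates than observations, all measured with error. A further result treats given logistic networks of fixed width, with bounded responses and squared loss.

**Some Key Words:** Corrected score, Logistic regression, Loss efficiency, Measurement error, Minimax rate, Model misspecification.

## 1 Introduction

A selection procedure is loss efficient if the ratio of its loss to the smallest available loss tends to one. Without measurement error, this essentially requires only that the smallest total loss diverge, with an allowance for the number of candidates (Li, 1987; Shao, 1997).

Zhang, Wang, Ma and Carroll (2017) asked whether loss efficiency survives when models are chosen from contaminated covariates but predict from true ones. Using moment identities for linear regression, they proved it when the risks grow faster than $n^{1/2}p^2$, where $p$ is the number of covariates. They left nonlinear models open, and expected $p>n$ to be infeasible when every covariate contains error.

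Logistic regression is the central nonlinear case. Unlike the normal and Poisson log-likelihoods (Nakamura, 1990), its log-likelihood has no unbiased correction (Stefanski, 1989). Root-$n$ estimation is still possible through conditional or semiparametric scores (Stefanski and Carroll, 1987; Tsiatis and Ma, 2004) and through weighting (Huang and Wang, 2001; Butucea and Taupin, 2008; Buzas, 2009). Variable selection has been studied by Ma and Li (2010) and Sørensen et al. (2015).

Those methods are justified under a correct model. If every model is wrong, reweighting changes which model is best. Deconvolution retains the original loss but is slow, and Proposition 1 below confirms that this slowness is unavoidable. We know of no earlier loss efficiency result for logistic measurement error models.

In this work we show that selection is much easier than evaluation. Loss efficiency tolerates an error proportional to the loss, and there is a correctable criterion whose bias has exactly this form. It separates models whose average losses are barely larger than $1/n$, although their prediction errors cannot be estimated uniformly to within $n^{-c}$ for any $c>0$. Measurement error does slow the convergence of the loss ratio to one. We determine this rate, including the constant in its exponent.

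## 2 Main Methodology and Theoretical Results

### 2.1 Models and notation

For $i=1,\ldots,n$, the response $Y_i\in\{0,\ldots,d\}$ has an arbitrary probability vector $\mu_i$. The covariates $X_i\in\mathbb R^p$ are nonrandom and unknown. We observe $Y_i$ and
$$W_i=X_i+U_i,\qquad U_i\sim\text{Normal}(0,\Sigma_i),$$
where all the $Y_i$ and $U_i$ are independent. The matrices $\Sigma_i$ may be singular, so intercepts and error free covariates are included.

Every vector in $\mathbb R^d$ or $\mathbb C^d$ is given a zeroth coordinate equal to zero. Let $e_1,\ldots,e_d$ be the standard basis and put $e_0=0$. Unmarked norms are Euclidean or Frobenius. Define
$$H_k(t)=e^{t_k}\Big/\sum_{l=0}^d e^{t_l},\qquad k=0,\ldots,d.$$
A $p\times d$ coefficient matrix $B$ predicts the probability vector $H(B^{\rm T}X_i)$. Ordinary logistic regression is the case $d=1$.

We treat two scores and their divergences together:
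$$\ell_k(q)=-\log q_k,\qquad D(\mu,q)=\sum_k\mu_k\log(\mu_k/q_k),$$
$$\ell_k(q)=\sum_l\{q_l-I(l=k)\}^2,\qquad D(\mu,q)=\|\mu-q\|^2.$$
In both cases $D(\mu,q)=\sum_k\mu_k\{\ell_k(q)-\ell_k(\mu)\}\ge\|\mu-q\|^2$. The loss at the true covariates is
$$L(B)=\sum_{i=1}^nD\{\mu_i,H(B^{\rm T}X_i)\}.$$

There are $S$ candidate models. Model $s$ is a compact set $\Theta_s$ of coefficient matrices lying in an affine space of dimension $p_s$. A *given* model is a single matrix $B_s$, for example one fitted to separate data, and has $p_s=0$. Write $\Theta=\bigcup_s\Theta_s$ and $L^*=\min_\Theta L$.

Choose weights $\Delta_s\ge0$ with $\sum_se^{-\Delta_s}\le1$, and put $\mathcal C_s=p_s+\Delta_s$. For given models we take $\mathcal C_s=\log S$. For nonempty subsets $s$ of the covariates we can take $\mathcal C_s=|s|\{d+\log(2p)\}$.

The procedure uses nonnegative definite working covariances $\widehat\Sigma_i$. We treat them as nonrandom; estimates independent of the data are covered by conditioning. Finally, let
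$$\rho^2(B,B')=\sum_iE\|(B-B')^{\rm T}W_i\|^2.$$

**Condition (C.1).** *For all $B\in\Theta$ and all $i,k,l$,*
$$(e_k-e_l)^{\rm T}B^{\rm T}\Sigma_iB(e_k-e_l)\le\tau^2,$$
*where $\tau>0$. The same holds with $\widehat\Sigma_i$.*

**Condition (C.2).** *For all $B,B'\in\Theta$,*
$$\rho^2(B,B')\le K\sum_i\|H(B^{\rm T}X_i)-H(B'^{\rm T}X_i)\|^2.$$

**Condition (C.3).** *For some $\eta\in[0,1]$, we have $|a^{\rm T}(\widehat\Sigma_i-\Sigma_i)a|\le\eta\,a^{\rm T}\Sigma_ia$ for all $i$, all $B,B'\in\Theta$, and all $a$ in the column space of $(B,B')$.*

Condition (C.1) bounds the error variance of each fitted log odds. Condition (C.2) replaces the usual eigenvalue condition. For subset models, it holds if the linear predictors are bounded and $\sum_ia^{\rm T}\Sigma_ia\le K'\sum_i(a^{\rm T}X_i)^2$ for every $a$ supported on the union of two models. It therefore allows $p>n$. Known covariances correspond to $\eta=0$. No condition is placed on the $\mu_i$.

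### 2.2 A criterion with small relative bias

For a probability vector $q$ and $u\in\mathbb R^d$, write
$$Z_q(u)=\sum_kq_ke^{u_k},\qquad q_k^u=q_ke^{u_k}/Z_q(u).$$
Then $H(t)^u=H(t+u)$. Hence, with $q=H(t)$,
$$\sum_k\mu_ke^{u_k}\ell_k\{H(t+u)\}=Z_\mu(u)D(\mu^u,q^u)+Z_\mu(u)\sum_k\mu_k^u\ell_k(\mu^u).\tag{1}$$
The last term does not involve $t$. Thus shifting the linear predictor by $u$, while weighting category $k$ by $e^{u_k}$, gives another divergence that vanishes at the truth. Averaging over $u$ smooths the score and preserves this property.

Let $\mathcal R$ be the convex hull of the vectors $e_k-e_l$. For a frequency $\omega\ge1$, put $b=\omega^{1/2}$ and
$$\kappa(u)=e^{-\|u\|^2/(2b)}(2\pi)^{-d}\int_{\omega\mathcal R}e^{\mathrm i\xi^{\rm T}u}\,d\xi.$$
When $d=1$, this is $e^{-u^2/(2b)}\sin(\omega u)/(\pi u)$.

To correct for measurement error, take $a\in\mathbb C^d$ and a symmetric matrix $V$ with $bI-V$ positive definite. With $G=(I-V/b)^{-1}$, define
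$$g_{a,V}(u)=(\det G)^{1/2}\exp\left\{-\frac{u^{\rm T}Gu}{2b}+a^{\rm T}Gu-\frac{a^{\rm T}GVa}{2}\right\},\tag{2}$$
$$\kappa_k(u;V)=(2\pi)^{-d}\int_{\omega\mathcal R}g_{e_k+\mathrm i\xi,V}(u)\,d\xi,\qquad
\Psi_k(t,V)=\int\kappa_k(u;V)\,\ell_k\{H(t+u)\}\,du.$$
The functions $\kappa_k$ and $\Psi_k$ are real because $\mathcal R$ is symmetric, and $\kappa_k(u;0)=\kappa(u)e^{u_k}$. Our criterion is
$$Q_\omega(B)=\sum_{i=1}^n\Psi_{Y_i}(B^{\rm T}W_i,\;B^{\rm T}\widehat\Sigma_iB).$$

Throughout, $C_0$ and $\omega_0$ are sufficiently large constants depending only on $d$ and $\tau$, and
$$\varepsilon_\omega=\exp(-\pi\omega+C_0\omega^{1/2}),\qquad
\Lambda_\omega=\exp(\tau^2\omega^2+C_0\omega^{3/2}).$$
We take $\omega_0$ large enough that $\varepsilon_\omega\le1/2$ for $\omega\ge\omega_0$.

**Theorem 1.** *Assume (C.1), $\widehat\Sigma_i=\Sigma_i$ and $\omega\ge\omega_0$. There is a number $c_\omega$, not depending on $B$, such that*
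$$|EQ_\omega(B)-c_\omega-L(B)|\le\tfrac12\varepsilon_\omega L(B)\qquad\text{for all }B\in\Theta.$$

Theorem 1 is proved in Appendix A.1.

**Remark 1.** The invariance behind (1) is the one that validates logistic regression under case-control sampling (Prentice and Pyke, 1979). Deconvoluting kernels are due to Stefanski and Carroll (1990), and Wang et al. (2012) smoothed a loss before correcting it. The new step is to tilt the kernel according to the response. Untilted smoothing gives a bias bound proportional to $n$, whereas the bound in Theorem 1 is proportional to $L(B)$.

### 2.3 Model selection criteria

For $\lambda\ge0$, let $(\widehat s,\widehat B)$ minimize $Q_\omega(B)+\lambda\mathcal C_s$ over $s$ and $B\in\Theta_s$.

**Theorem 2.** *Assume (C.1)–(C.3) and $\omega\ge\omega_0$. Fix a model $s^*$, a matrix $B^*\in\Theta_{s^*}$ and $x\ge0$. With probability at least $1-e^{-x}$, simultaneously for all $s$ and $B\in\Theta_s$,*
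$$\begin{aligned}
&|Q_\omega(B)-Q_\omega(B^*)-\{L(B)-L(B^*)\}|\\
&\qquad\le\varepsilon_\omega\{L(B)+L(B^*)\}+K\Lambda_\omega(\mathcal C_s+1+x+n\eta^2).
\end{aligned}\tag{3}$$
*On this event,*
$$(1-\varepsilon_\omega)L(\widehat B)+(\lambda-K\Lambda_\omega)\mathcal C_{\widehat s}
\le(1+\varepsilon_\omega)L(B^*)+\lambda\mathcal C_{s^*}+K\Lambda_\omega(1+x+n\eta^2).\tag{4}$$

Theorem 2 is proved in Appendix A.2.

**Remark 2.** Take known covariances, a fixed $\omega$ and $\lambda=K\Lambda_\omega$. For subset selection, (4) has a leading constant as close to one as desired. Its remainder per observation has order $|s^*|\log(2p)/n$, the familiar order without measurement error. All $p$ covariates may contain errors, and all the models may be wrong.

### 2.4 Asymptotic loss efficiency and selection consistency

In this subsection $d$, $\tau$ and $K$ are fixed, while everything else may change with $n$. Call model $s$ correct if $\min_{\Theta_s}L=0$. Let $L_I$ be the smallest loss in any incorrect model, with $L_I=\infty$ if there is none.

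**Theorem 3.** *Assume (C.1)–(C.3). Let $\lambda=\lambda_n\to\infty$ and $\omega=(\log\lambda_n)^{1/2}/(2\tau)$.*

*(1) (**Asymptotic Loss Efficiency**) Suppose that some models $s_n$ satisfy*
$$\min_{\Theta_{s_n}}L=\{1+o(1)\}L^*,\qquad \lambda_n(\mathcal C_{s_n}+1)+\lambda_n^{1/2}n\eta^2=o(L^*).$$
*Then $L(\widehat B)/L^*\to1$ in probability.*

*(2) (**Selection Consistency**) Suppose that $s_0$ is correct and every other correct model has $\mathcal C_s\ge\mathcal C_{s_0}+g_n$, where $g_n\ge1$. If*
$$\mathcal C_{s_0}+n\eta^2=O(\lambda_n^{1/2}g_n),\qquad \lambda_n(\mathcal C_{s_0}+g_n)=o(L_I),$$
*then $P(\widehat s=s_0)\to1$.*

Theorem 3 is proved in Appendix A.3.

**Remark 3.** The benchmark $L^*$ is no larger than the loss of any estimator with values in $\Theta$, even one computed from the true covariates. For subset models with fixed $p$ and known covariances, part (1) needs only $\lambda_n=o(L^*)$, and $\lambda_n$ may diverge arbitrarily slowly. In the same setting, part (2) permits a penalty of BIC order when $L_I/\log n\to\infty$. By comparison, the consistency result of Zhang et al. (2017) for linear models requires $\lambda_n/(n^{1/2}p)\to\infty$.

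### 2.5 The price of measurement error

We now consider $S\ge2$ given models and known covariances. Define
$$\mathcal E(n,S,m)=\inf_{\widehat s}\ \sup\ E\{1-L^*/L(B_{\widehat s})\}.$$
The supremum is over all $p$, $X_i$, $\mu_i$, $\Sigma_i$ and lists $B_1,\ldots,B_S$ that satisfy (C.1), (C.2) and $L^*\ge m\log S$. A rule $\widehat s$ may be randomized and may use the data, the list and the covariances.

The best frequency depends on the unknown $L^*$, so we choose it by the method of Lepskii (1990). For integers $j\ge\omega_0^2$, let
$$A_j=\Big\{s:\ Q_{\sqrt j}(B_s)\le\min_{s'}Q_{\sqrt j}(B_{s'})+j^2\Lambda_{\sqrt j}\log S\Big\}.\tag{5}$$
Find the smallest $j$ for which $\bigcap_{j'\ge j}A_{j'}$ is nonempty, and select the first member of this intersection. If there is no such $j$, select model 1.

**Theorem 4.** *Fix $d\ge1$, $\tau>0$ and $K\ge50$. For either loss, as $m\to\infty$,*
$$\mathcal E(n,S,m)=\exp\left[-\left\{\frac\pi\tau+o(1)\right\}\sqrt{\log m}\right],$$
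*uniformly over $S\ge2$ and $n\ge16m\log S$. Rule (5), which uses neither $m$ nor $K$, attains this rate.*

Theorem 4 is proved in Appendix A.4. It shows that a single rule is loss efficient whenever $L^*/\log S\to\infty$; the upper bound does not use the restriction on $n$. Evaluation behaves very differently.

**Proposition 1.** *Consider the binary model with log odds $X$, where $W=X+U$ and $U\sim\text{Normal}(0,\tau^2)$. Fix either score and $\tau'\in(0,\tau)$. For all large $n$ there are two laws of $(X,Y)$, with uniformly sub-Gaussian $X$, such that:*

- *the expected scores of the model differ by at least $\exp(-\pi\sqrt{\log n}/\tau')$;*
- *the laws of $n$ independent copies of $(W,Y)$ are within total variation distance $1/4$.*

**Remark 4.** Rates of this form are familiar in the deconvolution of analytic functionals; see Butucea and Taupin (2008) and Butucea and Comte (2009). The point here is the contrast with selection. Two candidates with average losses $n^{-0.99}$ and $2n^{-0.99}$, satisfying (C.1) and (C.2), are ranked correctly by (5) with probability tending to one.

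### 2.6 Discussion on more complex models

The construction extends beyond generalized linear models. Let $|Y_i|\le1$, with arbitrary means $\mu_i$. Consider $S\ge2$ given regression functions
$$f_s(x)=\sum_{k=0}^d\alpha_{s,k}H_k(B_s^{\rm T}x),\qquad|\alpha_{s,k}|\le1,$$
with losses $L_s=\sum_i\{f_s(X_i)-\mu_i\}^2$.

After rescaling, this class includes four-parameter logistic curves and networks with one layer of $J$ logistic units. For a network, index the categories by the subsets of the units, so that $d=2^J-1$, and sum the linear predictors within each subset.

Let $K_1\le\infty$ be the smallest constant such that, for all $s,s'$,
$$\rho^2(B_s,B_{s'})+n\|\alpha_s-\alpha_{s'}\|^2\le K_1\sum_i\{f_s(X_i)-f_{s'}(X_i)\}^2,$$
with $K_1=\infty$ if no finite constant works.

**Theorem 5.** *Assume (C.1) and known covariances. For every $\varepsilon\in(0,1)$ there are a selection rule and a constant $\Lambda$, depending only on $\varepsilon$, $d$ and $\tau$, such that for each $x\ge0$, with probability at least $1-e^{-x}$,*
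$$L_{\widehat s}\le(1+\varepsilon)\min_sL_s+\Lambda\min\Big\{K_1(\log S+x),\ \sqrt{n(\log S+x)}\Big\}.$$

Theorem 5 is proved in Appendix A.5. The second bound needs no identifiability condition.

## 3 Concluding remarks

Under (C.1) and (C.2), normal measurement error leaves the growth condition for loss efficient selection among given logistic models unchanged. Its effect is on the speed at which the loss ratio converges. The constant $\pi/\tau$ is the distance from the real axis to the nearest pole of the logistic function, measured in error standard deviations.

The results are theoretical, and no numerical study is reported. The constants in the upper bounds are not optimized and grow with the number of categories. Minimizing $Q_\omega$ over a continuous model is a nonconvex problem, for which we claim no efficient algorithm. Non-normal errors are not treated.

## Appendix: Proofs

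Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and $\tau$ and is chosen before $C_0$.

### A.1 Proof of Theorem 1

We first establish two lemmas. Write $\operatorname{osc}(y)=\max_{0\le k,l\le d}(y_k-y_l)$.

**Lemma 1.** *Let $F$ be holomorphic on $\{u+\mathrm iy:\operatorname{osc}(y)<\pi\}$. Suppose that*
$$|F(u+\mathrm iy)|\le A\theta^{-3}e^{7\|u\|}$$
*whenever $0<\theta\le1$ and $\operatorname{osc}(y)\le\pi-\theta$. Then*
$$\Big|\int\kappa(u)F(u)\,du-F(0)\Big|\le A\exp(-\pi\omega+C\omega^{1/2}).$$

*Proof.* Put $\Phi(z)=e^{-z^{\rm T}z/(2b)}F(z)$ and $\widehat\Phi(\xi)=\int\Phi(u)e^{\mathrm i\xi^{\rm T}u}du$. Gaussian decay allows the contour to be shifted by $\mathrm iy$ when $\operatorname{osc}(y)\le\pi-\theta$. This gives
$$|\widehat\Phi(\xi)|\le CA\theta^{-3}e^{-\xi^{\rm T}y}\int e^{-\|u\|^2/(2b)+7\|u\|}du\le A\theta^{-3}e^{Cb-\xi^{\rm T}y}.$$
Let $\|\cdot\|_{\mathcal R}$ be the norm with unit ball $\mathcal R$. Its dual norm is $\operatorname{osc}$, so optimizing over $y$ yields
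$$|\widehat\Phi(\xi)|\le A\theta^{-3}\exp\{Cb-(\pi-\theta)\|\xi\|_{\mathcal R}\}.$$
By Fubini's theorem and Fourier inversion,
$$F(0)-\int\kappa F=(2\pi)^{-d}\int_{\|\xi\|_{\mathcal R}>\omega}\widehat\Phi(\xi)\,d\xi.$$
Taking $\theta=1/\omega$ bounds the absolute value by $CA\omega^{d+2}e^{Cb-\pi\omega}$. □

Let $\mathcal V$ be the convex set of symmetric matrices $V$ with $|\xi^{\rm T}V\xi|\le\tau^2$ for all $\xi\in\mathcal R$. A nonnegative quadratic form attains its maximum over $\mathcal R$ at a vertex. Hence (C.1) implies that $B^{\rm T}\Sigma_iB$, $B^{\rm T}\widehat\Sigma_iB$ and their difference lie in $\mathcal V$.

**Lemma 2.** *Let $\omega\ge\omega_0$.*

*(a) If $V,\widehat V\in\mathcal V$ are nonnegative definite and $Z\sim\text{Normal}(0,V)$, then*
$$E\Psi_k(t+Z,\widehat V)=\Psi_k(t,\widehat V-V).$$

*(b) On $\mathbb R^d\times\mathcal V$, the first and second derivatives of $\Psi_k$ in $(t,V)$ are bounded in norm by*
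$$M=\exp(\tau^2\omega^2/2+C\omega^{3/2}).$$

*Proof.* The set $\mathcal R$ contains the Euclidean ball of radius $d^{-1/2}$. Every $V\in\mathcal V$ therefore has operator norm at most $d\tau^2$. For $b\ge2d\tau^2$, the eigenvalues of $G$ lie in $[2/3,2]$.

Since $GV=V+GV^2/b$, every $\xi\in\omega\mathcal R$ satisfies $\xi^{\rm T}GV\xi\le\tau^2\omega^2+C\omega^2/b$. By (2),
$$|g_{e_k+\mathrm i\xi,V}(u)|\le C\exp\left\{\frac{\tau^2\omega^2}2+C\omega^{3/2}-\frac{\|u\|^2}{3b}+2\|u\|\right\}.$$
Integrating over $\xi$ and $u$ gives
$$\int|\kappa_k(u;V)|\,du\le\exp(\tau^2\omega^2/2+C\omega^{3/2}).\tag{6}$$
Every derivative of $\ell_k\circ H$ of positive order is a polynomial in $H$, and is therefore bounded. In particular $\ell_k\circ H$ grows at most linearly. Together with the Gaussian decay, this justifies the interchanges below.

Let $\phi_A$ be the Normal$(0,A)$ density, continued analytically. Completing the square gives
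$$g_{a,V}(u)=(2\pi b)^{d/2}e^{ba^{\rm T}a/2}\phi_{bI-V}(u-ba).\tag{7}$$
Covariances add under convolution, so $Eg_{a,\widehat V}(u-Z)=g_{a,\widehat V-V}(u)$. This holds first for real $a$, and then for complex $a$ by analyticity. Part (a) follows.

By (6), the $t$-derivatives of $\Psi_k$ of orders one to four satisfy the bound in (b). By (7), the heat equation for normal densities and integration by parts, the derivative of $\Psi_k$ in $V$ along a symmetric matrix $E$ is $-\frac12\operatorname{tr}(E\nabla_t^2\Psi_k)$. Thus every derivative in (b) is a fixed linear combination of $t$-derivatives of orders one to four. □

*Proof of Theorem 1.* Fix $\mu$ and $t$. Put $q=H(t)$, $v=\mu-q$ and
$$F(u)=Z_\mu(u)D(\mu^u,q^u).$$
By Lemma 2(a) and (1), an observation with true linear predictor $t$ contributes
$$\sum_k\mu_k\Psi_k(t,0)=\int\kappa F+\int\kappa(u)Z_\mu(u)\sum_k\mu_k^u\ell_k(\mu^u)\,du\tag{8}$$
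to $EQ_\omega$. The last integral is finite and does not depend on $t$. Since $F(0)=D(\mu,q)$, it suffices to verify the hypothesis of Lemma 1 with $A=CD(\mu,q)$.

Suppose that $\operatorname{osc}(y)\le\pi-\theta$. The numbers $e^{\mathrm iy_k}$ then lie in an arc of length $\pi-\theta$. Projecting on its bisector shows that every probability vector $\nu$ satisfies
$$|Z_\nu(u+\mathrm iy)|\ge\sin(\theta/2)Z_\nu(u)\ge\sin(\theta/2)e^{-\|u\|}.\tag{9}$$
Also, $Z_v(z)=\sum_kv_ke^{z_k}$ satisfies $|Z_v(u+\mathrm iy)|\le\|v\|_1e^{\|u\|}$.

For squared loss,
$$F(z)=\sum_k\frac{e^{2z_k}\{v_kZ_q(z)-q_kZ_v(z)\}^2}{Z_\mu(z)Z_q(z)^2}.$$
By (9), this is holomorphic on the required tube and is bounded by $C\theta^{-3}e^{7\|u\|}\|v\|^2$.

For Kullback–Leibler loss and real $u$,
$$F(u)=\sum_k\mu_ke^{u_k}\log(\mu_k/q_k)-Z_\mu(u)\log\{Z_\mu(u)/Z_q(u)\}.$$
Replace $\mu$ by $\nu_r=q+rv$. The resulting function of $r$ and its first derivative vanish at zero, so Taylor's formula gives
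$$F(u)=\int_0^1(1-r)\left\{\sum_k\frac{e^{u_k}v_k^2}{\nu_{r,k}}-\frac{Z_v(u)^2}{Z_{\nu_r}(u)}\right\}dr.$$
This remains valid when some $\mu_k=0$, because $\nu_{r,k}\ge(1-r)q_k$. At $u=0$ it reads
$$D(\mu,q)=\int_0^1(1-r)\sum_kv_k^2/\nu_{r,k}\,dr.$$
By (9), the integral formula continues $F$ holomorphically to the tube, with
$$|F(u+\mathrm iy)|\le e^{\|u\|}D(\mu,q)+C\theta^{-1}e^{3\|u\|}\|v\|_1^2.$$
Pinsker's inequality, $\|v\|_1^2\le2D(\mu,q)$, completes the verification. Apply Lemma 1 and sum (8) over $i$. □

### A.2 Proof of Theorem 2

Fix $B,B'\in\Theta$ and put
$$\rho_i^2=\|(B-B')^{\rm T}X_i\|^2+\|\Sigma_i^{1/2}(B-B')\|^2,$$
so that $\rho^2(B,B')=\sum_i\rho_i^2$. Let $E_i(B)=B^{\rm T}(\widehat\Sigma_i-\Sigma_i)B$.

Polarization of (C.3) gives $|a^{\rm T}(\widehat\Sigma_i-\Sigma_i)a'|\le\eta\|\Sigma_i^{1/2}a\|\|\Sigma_i^{1/2}a'\|$ on the column space of $(B,B')$. Together with (C.1), this yields
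$$\|E_i(B)\|\le C\eta,\quad\|E_i(B)-E_i(B')\|\le C\eta\rho_i,\quad
\|B^{\rm T}\widehat\Sigma_iB-B'^{\rm T}\widehat\Sigma_iB'\|\le C\rho_i.\tag{10}$$

*The mean.* By Lemma 2(a), using $\widehat\Sigma_i$ in place of $\Sigma_i$ adds to $EQ_\omega(B)$ the amount
$$R(B)=\sum_{i,k}\mu_{i,k}\big[\Psi_k\{B^{\rm T}X_i,E_i(B)\}-\Psi_k(B^{\rm T}X_i,0)\big].$$
To compare $R(B)$ with $R(B')$, change the matrix argument first and then the vector argument. Lemma 2(b) and (10) give
$$\begin{aligned}
|R(B)-R(B')|&\le M\sum_i\big\{\|E_i(B)-E_i(B')\|+\|E_i(B')\|\rho_i\big\}\\
&\le CM\eta\sqrt n\,\rho(B,B').
\end{aligned}\tag{11}$$

*The fluctuation.* Let $N=Q_\omega-EQ_\omega$. The $i$th term of $Q_\omega(B)-Q_\omega(B')$ is at most $CM\{\|(B-B')^{\rm T}W_i\|+\rho_i\}$ in absolute value. Its sub-Gaussian norm is therefore at most $CM\rho_i$. By independence,
$$\|N(B)-N(B')\|_{\psi_2}\le CM\rho(B,B').$$

We use the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). For a process with these increments on a set $T$, it states that with probability at least $1-2e^{-v^2}$,
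$$\sup_{B,B'\in T}|N(B)-N(B')|\le CM\left\{\int_0^\infty\sqrt{\log\mathcal N(T,\rho,r)}\,dr+v\operatorname{diam}T\right\},$$
where $\mathcal N$ is the covering number.

Take $T=\{B\in\Theta_s:\rho(B,B^*)\le r\}\cup\{B^*\}$. This set lies in a ball for a Euclidean seminorm in dimension at most $p_s+1$. The bound is therefore at most $CMr(\sqrt{p_s+1}+v)$.

Fix $\alpha>0$ and put $a_s=\mathcal C_s+1+x$. Apply the bound for every $s$ and $j=0,1,\ldots$, with
$$r=r_j=2^jM\sqrt{a_s}/\alpha,\qquad v^2=\Delta_s+x+j+2.$$
The failure probabilities sum to less than $e^{-x}$. Outside these failures, $B\in\Theta_s$ and $\rho(B,B^*)\le r_j$ imply
$$|N(B)-N(B^*)|\le C2^j\sqrt{1+j}\,M^2a_s/\alpha\le(4^{j-1}+C)M^2a_s/\alpha.$$
Use the smallest such $j$. If $j\ge1$, then $4^{j-1}M^2a_s/\alpha\le\alpha\rho^2(B,B^*)$. In all cases,
$$|N(B)-N(B^*)|\le\alpha\rho^2(B,B^*)+CM^2a_s/\alpha.\tag{12}$$

*Conclusion.* The right side of (11) is at most $\alpha\rho^2(B,B')+CM^2n\eta^2/\alpha$. Condition (C.2) and $D(\mu,q)\ge\|\mu-q\|^2$ give
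$$\rho^2(B,B^*)\le2K\{L(B)+L(B^*)\}.$$
Take $\alpha=\varepsilon_\omega/(8K)$ and combine Theorem 1, (11) and (12). For $C_0$ large enough, $CM^2/\varepsilon_\omega\le CM^2e^{\pi\omega}\le\Lambda_\omega$, which proves (3).

Inequality (4) follows from (3) and $Q_\omega(\widehat B)+\lambda\mathcal C_{\widehat s}\le Q_\omega(B^*)+\lambda\mathcal C_{s^*}$. □

### A.3 Proof of Theorem 3

We have $\varepsilon_\omega\to0$ and $K\Lambda_\omega=\lambda_n^{1/4+o(1)}$, which is at most $\lambda_n^{1/3}$ for large $n$. Apply (4) with $x=\lambda_n^{1/2}$.

For part (1), let $B^*$ minimize $L$ over $\Theta_{s_n}$. The right side of (4) is then $\{1+o(1)\}L^*$, while $L(\widehat B)\ge L^*$.

For part (2), take $B^*\in\Theta_{s_0}$ with $L(B^*)=0$. Inequality (4) becomes
$$(1-\varepsilon_\omega)L(\widehat B)+(\lambda_n-K\Lambda_\omega)(\mathcal C_{\widehat s}-\mathcal C_{s_0})\le O(\lambda_n^{5/6}g_n).$$
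It follows that $L(\widehat B)=O\{\lambda_n(\mathcal C_{s_0}+g_n)\}$, which is eventually less than $L_I$. Thus $\widehat s$ is correct. It also follows that $\mathcal C_{\widehat s}<\mathcal C_{s_0}+g_n$, so $\widehat s=s_0$. □

### A.4 Proofs of Theorem 4 and Proposition 1

**Upper bound.** Let $B^*$ be a best candidate and put $m^*=L^*/\log S\ge m$. In this part, a subscript $j$ refers to $\omega=\sqrt j$. The sequence
$$\Lambda_j/\varepsilon_j=\exp(\tau^2j+C_0j^{3/4}+\pi j^{1/2}-C_0j^{1/4})$$
is increasing and has bounded successive ratios. Let $j^*$ be the first index at which it reaches $m^*$. As $m\to\infty$,
$$j^*\sim\tau^{-2}\log m^*,\qquad\Lambda_{j^*}=O(\varepsilon_{j^*}m^*).$$

With probability at least $1-2e^{-j^*}$, inequality (3) holds with $x=j$ for every $j\ge j^*$. Its last term is at most $4Kj\Lambda_j\log S$. On this event, for large $m$, all $s$ and all $j\ge j^*$,
$$Q_j(B^*)-Q_j(B_s)\le2\varepsilon_jL^*+4Kj\Lambda_j\log S\le j^2\Lambda_j\log S.$$
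The best candidate thus belongs to every $A_j$ with $j\ge j^*$, and so the selected one belongs to $A_{j^*}$. Applying (3) once more gives
$$1-\frac{L^*}{L(B_{\widehat s})}\le2\varepsilon_{j^*}+\frac{2(j^*)^2\Lambda_{j^*}}{m^*}=O\{(j^*)^2\varepsilon_{j^*}\}.$$
This bound plus $2e^{-j^*}$ is at most $\exp[-\{\pi/\tau+o(1)\}\sqrt{\log m^*}]$, as required.

**Lower bound.** We build two nearly indistinguishable populations and then combine independent copies of them, as in Assouad's method.

*Step 1: reduction to a binary response.* Let $h(x)=1/(1+e^{-x})$. Set columns $2,\ldots,d$ of each candidate to zero, and add $\log d$ to the intercept of column 1. Let the categories other than 1 be equally likely under every $\mu_i$.

Only the indicator of category 1 is then informative, and its fitted probability is logistic. The divergence is either binary Kullback–Leibler divergence or $(1+1/d)(\mu-q)^2$. In both cases,
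$$(\mu-q)^2\le D(\mu,q)\le\frac{(\mu-q)^2}{q(1-q)}.\tag{13}$$
At log odds $x$, the binary scores for responses 0 and 1 are $a(x)$ and $a(-x)$. Here $a(x)=\log(1+e^x)$ or $a(x)=(1+1/d)h(x)^2$.

*Step 2: two populations.* Fix $r>0$. From now on, constants may depend on $r$. Let $\varphi_r$ be the Normal$(0,r^2)$ density, and choose $c_r\in(0,1]$ such that $c_r\varphi_r\le\frac12\varphi_{2r}h(1-h)$. Put
$$\zeta(x)=c_r\varphi_r(x)\sin(\omega x).$$
For $0<\gamma\le1/4$ and $\sigma=\pm1$, let $P_\sigma$ have joint density
$$f(x,1)=\varphi_{2r}(x)h(x),\qquad f(x,0)=\varphi_{2r}(x)\{1-h(x)\}+\sigma\gamma\zeta(x).$$
This is a probability density because $\zeta$ is odd and $f(x,0)\ge c_r\varphi_r(x)$. Its regression function satisfies $|\mu_\sigma-h|\le\gamma h(1-h)$.

Put $\delta=\gamma/\omega^2$. By (13),
$$D\{\mu_\sigma(x),h(x\pm\delta)\}\le C\gamma^2\qquad\text{for every }x.\tag{14}$$

Let $\tau_r^2=r^2\tau^2/(r^2+\tau^2)$. This is the conditional variance of a Normal$(0,r^2)$ variable given its contaminated value. Therefore
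$$|\zeta*\varphi_\tau|\le c_r(\varphi_r*\varphi_\tau)e^{-\omega^2\tau_r^2/2}.$$
The two observed densities agree at $Y=1$, and both are at least $c_r\varphi_r*\varphi_\tau$ at $Y=0$. Hence the chi-squared divergence between the two laws of $(W,Y)$ is at most
$$4\gamma^2e^{-\omega^2\tau_r^2}.\tag{15}$$

*Step 3: the populations prefer different models.* Define
$$g_\sigma(x)=D\{\mu_\sigma(x),h(x+\delta)\}-D\{\mu_\sigma(x),h(x-\delta)\}.$$
The symmetry $(x,y)\mapsto(-x,1-y)$ cancels the contribution of the unperturbed density. Thus $E_\sigma g_\sigma(X)=\sigma\gamma J$, where
$$J=\int\zeta(x)\{a(x+\delta)-a(x-\delta)\}\,dx
=c_r\int_{-\delta}^{\delta}\operatorname{Im}\int\psi(x)a'(x+v)\,dx\,dv$$
and $\psi(x)=\varphi_r(x)e^{\mathrm i\omega x}$.

Move the inner contour to $\operatorname{Im}x=2\pi$. The function $a'$ has period $2\pi\mathrm i$ and is bounded away from its poles, so the new integral is $O(e^{-2\pi\omega})$. The only pole crossed is $z=\mathrm i\pi-v$.

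The logistic function has a simple pole with residue one at $\mathrm i\pi$. For the logarithmic score, $a'=h$, and the residue is $\psi(z)$. For the squared score, $a'=(1+1/d)(h'-h'')$, and the residue is
$$-(1+1/d)\{\psi'(z)+\psi''(z)\}=(1+1/d)\omega^2\psi(z)\{1+o(1)\}.$$
As $\omega\to\infty$, uniformly for $|v|\le\omega^{-2}$,
$$\psi(z)=\varphi_r(\mathrm i\pi)e^{-\pi\omega}\{1+o(1)\},\qquad\varphi_r(\mathrm i\pi)>0.$$
Multiplying by $2\pi\mathrm i$ and taking imaginary parts gives, for large $\omega$ and some $c>0$,
$$\gamma J\ge c\gamma^2\omega^{-2}e^{-\pi\omega}.\tag{16}$$

*Step 4: the selection problem.* Set
$$k=\lfloor\log_2S\rfloor,\quad n'=\lfloor n/(3k)\rfloor,\quad\gamma^2=\frac{m\log S}n,\quad\omega^2\tau_r^2=\log(100m).$$
The assumption $n\ge16m\log S$ gives $\gamma\le1/4$, $n'\ge m$, $kn'\ge n/6$ and $n'\gamma^2\le m$.

Use one covariate $x$ with error variance $\tau^2$, together with error free indicators of $k$ strata. Draw independent uniform signs $\sigma_1,\ldots,\sigma_k$. The subjects are of three kinds:

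- Stratum $j$ contains $n'$ subjects drawn independently from $P_{\sigma_j}$.
- Each stratum also contains $n'$ subjects with $x=0$ and $\mu=1/2$.
- The remaining subjects, at least $n/3$ of them, belong to no stratum and have $x=0$ and $\mu=1/2+2\gamma$.

For each sign vector $s\in\{\pm1\}^k$, include the candidate with log odds $x+s_j\delta$ in stratum $j$ and $x$ elsewhere. Repeat candidates to make a list of length $S$.

Conditional on the signs and the sampled covariates, this is an admissible problem. Condition (C.1) is immediate. Two candidates that differ in $l$ strata have $\rho^2=8ln'\delta^2$. The subjects with $x=0$ contribute at least $ln'(2\delta/5)^2$ to the sum in (C.2), so that condition holds with $K=50$. By (13) and (14), every candidate satisfies
$$m\log S=n\gamma^2\le L(B_s)\le Cn\gamma^2.\tag{17}$$

*Step 5: the risk of any rule.* Let $G_j$ be the sum of $g_{\sigma_j}(X_i)$ over the sampled subjects of stratum $j$. All other subjects contribute equally to every candidate. Hence
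$$L(B_{\widehat s})-L^*=\sum_{j=1}^k(\widehat s_jG_j)_+.$$
By (14), (16) and Chebyshev's inequality,
$$P(\sigma_jG_j<n'\gamma J/2)\le C\omega^4e^{2\pi\omega}/m\to0.$$

By (15), the Kullback–Leibler divergence between the two possible data laws in stratum $j$ is at most $0.04$. Their total variation distance is therefore below $1/4$. All other data are independent of $\sigma_j$, so every rule has $P(\widehat s_j=\sigma_j)\ge3/8$.

For large $m$, (16) and (17) now give
$$E\left\{1-\frac{L^*}{L(B_{\widehat s})}\right\}\ge\frac{kn'\gamma J/8}{Cn\gamma^2}\ge c\,\omega^{-2}e^{-\pi\omega}.$$
The left side is an average over admissible problems, so it is no larger than their supremum. Thus
$$\liminf_{m\to\infty}\frac{\log\mathcal E(n,S,m)}{\sqrt{\log m}}\ge-\frac\pi{\tau_r},$$
uniformly in $n$ and $S$. Letting $r\to\infty$ proves Theorem 4. □

*Proof of Proposition 1.* Choose $r$ with $\tau_r>\tau'$. Take $\gamma=1/4$ and $\omega^2\tau_r^2=\log(100n)$. Inequality (15) gives the total variation bound.

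Let $R_\sigma(v)$ be the expected score of $h(\cdot+v)$ under $P_\sigma$. Step 3 shows that
$$\{R_+(\delta)-R_-(\delta)\}-\{R_+(-\delta)-R_-(-\delta)\}=2\gamma J.$$
Hence $|R_+(v)-R_-(v)|\ge\gamma J$ for one of $v=\pm\delta$. Translate $X$ by this $v$ and apply (16). □

### A.5 Proof of Theorem 5

Put $\varepsilon'=\varepsilon/32$ and
$$w(t)=\int\kappa(u)Z_{H(t)}(u)^{-2}\,du.$$
By (9) and Lemma 1, we can fix $\omega$ so that $b\ge4d\tau^2$ and $|w(t)-1|\le\varepsilon'$ for all $t$. In this proof, constants may also depend on $\varepsilon$.

We have $H_k(t)/Z_{H(t)}(u)=e^{-u_k}H_k(t+u)$. Therefore, for any numbers $c_0,\ldots,c_d$,
$$w(t)\Big\{\sum_kc_kH_k(t)\Big\}^2=\sum_{k,l}c_kc_l\int\kappa(u)e^{-u_k-u_l}(H_kH_l)(t+u)\,du.$$
Apply this identity at $t$ with $c_k=y-\alpha_k$, apply it at $t'$ with $c_k=1$, and multiply. This writes
$$w(t)w(t')\{y-\alpha^{\rm T}H(t)\}^2\tag{18}$$
as a finite sum of convolutions on $\mathbb R^{2d}$. In each one, the convolved function and all its derivatives are bounded. The kernel is an integral of the $2d$-dimensional functions $g_{a,0}$ over a bounded set of $a$.

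Replace $g_{a,0}$ by $g_{a,V}$ and call the result $\Gamma(t,t',V,\alpha,y)$. Restrict $V$ to nonnegative definite matrices with operator norm at most $2d\tau^2$. By the proof of Lemma 2, $\Gamma$ is bounded and Lipschitz in $(t,t',V,\alpha)$. Its expectation, after adding Normal$(0,V)$ noise to $(t,t')$, is (18).

Let $V_{i,s,s'}=(B_s,B_{s'})^{\rm T}\Sigma_i(B_s,B_{s'})$, which satisfies this norm bound by (C.1). Define
$$\Gamma_i(s,s')=\Gamma(B_s^{\rm T}W_i,B_{s'}^{\rm T}W_i,V_{i,s,s'},\alpha_s,Y_i),$$
$$T(s,s')=\sum_i\{\Gamma_i(s,s')-\Gamma_i(s',s)\}.$$
Select $\widehat s$ to minimize $\max_{s'}T(s,s')$, in the spirit of selection by pairwise tests (Baraud, 2011).

The two terms in each summand carry the same weight, so the variance of $Y_i$ cancels in the expectation. This gives
$$|ET(s,s')-(L_s-L_{s'})|\le3\varepsilon'(L_s+L_{s'}).$$
Boundedness of $\Gamma$ gives $\|T-ET\|_{\psi_2}^2\le Cn$. The Lipschitz property, used as in Appendix A.2, also gives
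$$\|T-ET\|_{\psi_2}^2\le C\{\rho^2(B_s,B_{s'})+n\|\alpha_s-\alpha_{s'}\|^2\}\le CK_1(L_s+L_{s'}).$$

Let $s^*$ be a best model. By a union bound, with probability at least $1-e^{-x}$, every $s$ satisfies
$$|T(s,s^*)-(L_s-L_{s^*})|\le4\varepsilon'(L_s+L_{s^*})+R,$$
where $R=C\min\{K_1(\log S+x),\sqrt{n(\log S+x)}\}$. Antisymmetry and the definition of $\widehat s$ then yield
$$T(\widehat s,s^*)\le\max_sT(s^*,s)\le8\varepsilon'L_{s^*}+R.$$
Consequently $(1-4\varepsilon')L_{\widehat s}\le(1+12\varepsilon')L_{s^*}+2R$, which proves the theorem. □

## References

Baraud, Y. (2011), "Estimator selection with respect to Hellinger-type risks," *Probability Theory and Related Fields*, 151, 353–401.

Butucea, C. and Comte, F. (2009), "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, 15, 69–98.

Butucea, C. and Taupin, M.-L. (2008), "New M-estimators in semi-parametric regression with errors in variables," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 393–421.

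Buzas, J. S. (2009), "A note on corrected scores for logistic regression," *Statistics and Probability Letters*, 79, 2351–2358.

Huang, Y. and Wang, C. Y. (2001), "Consistent functional methods for logistic regression with errors in covariates," *Journal of the American Statistical Association*, 96, 1469–1482.

Lepskii, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Li, K. C. (1987), "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set," *Annals of Statistics*, 15, 958–975.

Ma, Y. and Li, R. (2010), "Variable selection in measurement error models," *Bernoulli*, 16, 274–300.

Nakamura, T. (1990), "Corrected score function for errors-in-variables models: Methodology and application to generalized linear models," *Biometrika*, 77, 127–137.

Prentice, R. L. and Pyke, R. (1979), "Logistic disease incidence models and case-control studies," *Biometrika*, 66, 403–411.

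Shao, J. (1997), "An asymptotic theory for linear model selection," *Statistica Sinica*, 7, 221–242.

Sørensen, Ø., Frigessi, A., and Thoresen, M. (2015), "Measurement error in Lasso: Impact and likelihood bias correction," *Statistica Sinica*, 25, 809–829.

Stefanski, L. A. (1989), "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics, Theory and Methods*, 18, 4335–4358.

Stefanski, L. A. and Carroll, R. J. (1987), "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, 74, 703–716.

Stefanski, L. A. and Carroll, R. J. (1990), "Deconvoluting kernel density estimators," *Statistics*, 21, 169–184.

Tsiatis, A. A. and Ma, Y. (2004), "Locally efficient semiparametric estimators for functional measurement error models," *Biometrika*, 91, 835–848.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

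Wang, H. J., Stefanski, L. A., and Zhu, Z. (2012), "Corrected-loss estimation for quantile regression with covariate measurement errors," *Biometrika*, 99, 405–421.

Zhang, X., Wang, H., Ma, Y., and Carroll, R. J. (2017), "Linear model selection when covariates contain errors," *Journal of the American Statistical Association*, 112, 1553–1561.
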